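\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Clin}{\mathcal{C}_{\rm lin}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\QED}{\hfill$\blacksquare$}
\allowdisplaybreaks

\title{Compound Secure Groupcast to All but One Receiver:\\
Quadratic Keys, the Linear-Key Tradeoff,\\ and the Capacity Region for Five Receivers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Sun's compound secure groupcast problem when a message must be delivered to any $N=K-1$ of $K$ receivers and hidden from the remaining one. The resources are key storage $\alpha$ and broadcast bandwidth $\beta$, both per message bit.

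First, for every $K\geq3$ and every integer $n\geq2$, we construct quadratic keys in characteristic two that approach $(\alpha,\beta)=(n-1+1/n,\,1+1/n)$. Second, we obtain exact information theoretic tradeoffs. For every $K\geq4$, the minimum bandwidth equals $3-\alpha$ precisely when $1\leq\alpha\leq3/2$. For $K=5$, the capacity region has extreme points $(1,2)$, $(3/2,3/2)$, $(2,4/3)$ and $(4,1)$. Third, when the keys are linear and the encoder and decoders are arbitrary, we determine the region for every $K\geq3$. Its extreme points are $(N/j,\,1+(j-1)/(N-1))$, $j=1,\dots,N$. Thus at $\beta=3/2$ linear keys need storage $2-1/\lceil K/2\rceil$, whereas the optimum is $3/2$, and linear keys attain the whole capacity region if and only if $K\leq4$. For $K\geq6$, part of the unrestricted tradeoff remains open.
\end{abstract}

\section{Introduction}
In compound secure groupcast \cite{Sun_Compound}, $K$ receivers are given correlated keys before it is known which of them will be entitled to a message. A transmitter that holds all the keys is later told which $N$ receivers are qualified, and sends one public signal. Each qualified receiver must recover the message, and each other receiver must learn nothing about it. The key storage $\alpha$ and the broadcast bandwidth $\beta$ are the lengths of a key and of the signal, divided by the length of the message.

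This work treats $N=K-1$, which is the problem of revoking one receiver whose identity is not known in advance. For this case, Sun \cite{Sun_Compound} determined both ends of the optimal tradeoff, $(\alpha,\beta)=(1,2)$ and $(N,1)$. He showed that the bound $\alpha+\beta\geq3$ gives the whole tradeoff when $N=2$, and left $N\geq3$ open. His schemes are linear, as were all those known at the time \cite{Sun_Extra}. Two questions follow: how far does $\alpha+\beta\geq3$ remain tight when receivers are added, and does anything require nonlinear keys? Our results are as follows.

\begin{itemize}
\item {\it Quadratic keys.} For every $K\geq3$ and $n\geq2$, the point $(n-1+1/n,\,1+1/n)$ is a limit of schemes with zero error and zero leakage (Theorem \ref{thm:quad}). For $K=5$, the point $(3/2,3/2)$ is attained exactly with a four-bit message (Example \ref{ex:five}).

\item {\it Capacity.} For every $K\geq4$, the bound $\alpha+\beta\geq3$ is tight exactly on the interval $1\leq\alpha\leq3/2$, which does not depend on $K$. For $K=4$ and $K=5$ we find the entire capacity region (Theorem \ref{thm:cap}). These converses hold for all schemes.

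\item {\it Linear keys.} For every $K\geq3$ we find the entire region achievable with linear keys, allowing nonlinear encoding and decoding (Theorem \ref{thm:lin}). It is strictly smaller than the capacity region for every $K\geq5$. At each fixed $\alpha>1$, linear keys are suboptimal once $K$ is large enough (Theorem \ref{thm:gap}).
\end{itemize}

Table \ref{tab} compares the key storage at $\beta=3/2$.

\begin{table}[h]
\centering
\begin{tabular}{l|cccc}
 & $K=4$ & $K=5$ & $K=10$ & $K\to\infty$\\ \hline
Space sharing between the schemes of \cite{Sun_Compound} & $2$ & $5/2$ & $5$ & $\infty$\\
Optimum with linear keys & $3/2$ & $5/3$ & $9/5$ & $2$\\
Optimum with arbitrary keys & $3/2$ & $3/2$ & $3/2$ & $3/2$
\end{tabular}
\caption{Key storage at broadcast bandwidth $3/2$ when $N=K-1$. Other earlier schemes are discussed in Section \ref{sec:prior}.}
\label{tab}
\end{table}

{\it Notation: We write $[a:b]=\{a,a+1,\dots,b\}$ and $Y_{<i}=(Y_1,\dots,Y_{i-1})$. The symbol $\delta_{ke}$ equals $1$ if $k=e$ and $0$ otherwise. Logarithms and entropies are in bits.}

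\section{Problem Statement}
We use the model of \cite{Sun_Compound}, with $K\geq3$ and $N=K-1$ throughout.

Receiver $k\in[1:K]$ holds a key $Z_k$ of length $L_Z$, where length means the logarithm of the alphabet size. The message $W$ is uniform, has length $L_W$, and is independent of the keys:
\begin{equation}
H(W)=H(W|Z_1,\dots,Z_K)=L_W. \label{ind}
\end{equation}
To exclude Receiver $e$, the transmitter broadcasts a signal $X_e$ of length $L_X$, which is a possibly randomized function of $(W,Z_1,\dots,Z_K)$. The index $e$ is public. For every $e\in[1:K]$ we require
\begin{align}
\mbox{[Correctness]}\quad & H(W|X_e,Z_q)=0\quad\mbox{for all } q\neq e, \label{corr}\\
\mbox{[Security]}\quad & H(W|X_e,Z_e)=L_W. \label{sec}
\end{align}
A pair $(\alpha,\beta)$ is achievable if some such scheme has $L_Z/L_W\leq\alpha$ and $L_X/L_W\leq\beta$. The capacity region $\cC$ is the closure of the set of achievable pairs. Our converses allow arbitrary finite alphabets and our schemes use binary strings, so the finite-field convention of \cite{Sun_Compound} does not affect the results.

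The keys are called {\it linear} if $Z_k=\phi_k(s)$ for all $k$, where $s$ is uniform on a finite abelian group and each $\phi_k$ is a homomorphism. This includes scalar and vector linear keys over every finite field. It places no restriction on the encoder or the decoders. The closure of the set of pairs achievable with linear keys is denoted by $\Clin$. For $\alpha\geq1$, put
\[
\beta^*(\alpha)=\min\{\beta:(\alpha,\beta)\in\cC\},\qquad
\beta^*_{\rm lin}(\alpha)=\min\{\beta:(\alpha,\beta)\in\Clin\}.
\]
Running independent schemes on separate parts of a message (space sharing) shows that both regions are convex.

\section{Results}
We begin with a converse for arbitrary schemes. It adapts the chain-rule argument by which \cite{Sun_Compound} proves $\alpha\geq N$ at $\beta=1$. The case $m=2$ is the known bound $\alpha+\beta\geq3$ \cite{BFS,Sun_Compound}. The proof is in Section \ref{sec:con}.

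\begin{theorem}\label{thm:con}
{\normalfont[Converse for Arbitrary Keys]} Every $(\alpha,\beta)\in\cC$ satisfies $\beta\geq1$ and
\begin{equation}
\alpha+\binom m2(\beta-1)\geq m\qquad\mbox{for all } m\in[1:N]. \label{eq:con}
\end{equation}
\end{theorem}

\subsection{Quadratic Keys}
Our main construction gives points that do not depend on the number of receivers.

\begin{theorem}\label{thm:quad}
{\normalfont[Achievability with Quadratic Keys]} For compound secure groupcast to any $K-1$ of $K\geq3$ receivers, and for every integer $n\geq2$,
\begin{equation}
\Big(n-1+\frac1n,\ 1+\frac1n\Big)\in\cC.
\end{equation}
This point is a limit of schemes in which each key bit is a polynomial of degree at most two in independent uniform bits.
\end{theorem}

The proof is in Section \ref{sec:quad}. We describe the idea for $n=2$, working in characteristic two. Let $u_0,u_1,v_0,v_1,c$ be random, and let $x_k,y_k$ be public coefficients. As a first attempt, give Receiver $k$ the three symbols
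\[
u_0+x_kv_0,\qquad u_1+x_kv_1,\qquad c+x_kv_0v_1.
\]
To exclude Receiver $e$, publish the combination $(u_0+x_ev_0)+y_e(u_1+x_ev_1)$ of its own key symbols. Every other receiver then learns $G=v_0+y_ev_1$, and can go on to compute
\begin{equation}
(c+x_kv_0v_1)+(u_1+x_kv_1)G=(c+u_1G)+x_ky_ev_1^2. \label{eq:idea}
\end{equation}
Suppose that the last term could be removed for every $k\neq e$ and kept for $k=e$. Then $c+u_1G$ would be a second secret shared by the qualified receivers, hidden from Receiver $e$ by $v_1^2$, and obtained with no further communication.

We arrange this by taking the symbols to be multivariate polynomials over $\F_2$ and the coefficients to be monomials. A square has only even exponents. Hence a single projection, which discards monomials with odd exponents, can remove the last term of (\ref{eq:idea}) exactly when $k\neq e$. The resulting message length grows with $K$, $n$ and the desired accuracy. For five receivers, the identity $(k+e)^3=1+\delta_{ke}$ in $\F_4$ can replace the projection.

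\begin{example}\label{ex:five}
\normalfont We attain $(\alpha,\beta)=(3/2,3/2)$ for $K=5$. Label the receivers by $\F_4\cup\{\infty\}$, and let $u_0,u_1,v_0,v_1,c$ be independent and uniform on $\F_4$. The keys are
\begin{align*}
Z_k&=(A_{k,0},A_{k,1},C_k)=(u_0+kv_0,\ \ u_1+kv_1,\ \ c+kv_0v_1+k^3v_1^2),\qquad k\in\F_4,\\
Z_\infty&=(v_0,v_1,C_\infty),\qquad C_\infty=c+u_1v_0+u_0v_1+u_0^2.
\end{align*}
The message is $(W_0,W_1)\in\F_4^2$ and the signal is $X_e=(U,\ W_0+G,\ W_1+J)$. In both cases below $U$ is a function of $Z_e$, so security holds if $(G,J)$ is uniform given $Z_e$.

{\it Excluding $e\in\F_4$.} Put $G=v_0+e^2v_1$, $G'=u_0+e^2u_1$, and
\[
U=G'+eG=A_{e,0}+e^2A_{e,1},\qquad J=c+u_1G+eu_1^2+(e^3+1)v_1^2.
\]
Using $(k+e)^3=k^3+k^2e+ke^2+e^3=1+\delta_{ke}$ and $e^4=e$, we find for all $k\in\F_4$ that
\begin{align}
A_{k,0}+e^2A_{k,1}+U&=(k+e)G, \label{ex1}\\
C_k+A_{k,1}G+eA_{k,1}^2&=J+\delta_{ke}v_1^2, \label{ex2}\\
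C_\infty+v_1G'+(G')^2+(e^3+1)v_1^2&=J. \label{ex3}
\end{align}
Receiver $k\in\F_4\setminus\{e\}$ obtains $G$ from (\ref{ex1}) and then $J$ from (\ref{ex2}). Receiver $\infty$ knows $G$, obtains $G'$ from $U$, and uses (\ref{ex3}). Given $Z_e$, the pair $(v_0,v_1)$ is uniform, and so is $(G,v_1^2)$. By (\ref{ex2}) with $k=e$, the pair $(G,J)$ is then uniform.

{\it Excluding $e=\infty$.} Put $U=v_1$, $G=u_1$ and $J=c+u_0v_1$. Receiver $k\in\F_4$ computes
\[
G=A_{k,1}+kU,\qquad J=C_k+UA_{k,0}+k^3U^2.
\]
Given $Z_\infty$, the pair $(u_0,u_1)$ is uniform. Since $J=C_\infty+Gv_0+u_0^2$, so is $(G,J)$.

The message has two symbols, while each key and each signal has three.
\end{example}

\subsection{The Capacity Region}
The point $(3/2,3/2)$ meets the bounds $m=2$ and $m=3$ of Theorem \ref{thm:con} simultaneously. This leads to the following characterization, proved in Section \ref{sec:cap}.

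\begin{theorem}\label{thm:cap}
{\normalfont[Optimal Tradeoff with Arbitrary Keys]} Consider compound secure groupcast to any $K-1$ of $K$ receivers.
\begin{enumerate}
\item For every $K\geq4$, we have $\beta^*(\alpha)=3-\alpha$ if $1\leq\alpha\leq3/2$, and $\beta^*(\alpha)>3-\alpha$ if $\alpha>3/2$.
\item For $K\in\{3,4,5\}$, the bounds of Theorem \ref{thm:con} describe $\cC$ exactly. In particular, for $K=5$,
\begin{equation}
\cC=\{(\alpha,\beta):\ \alpha\geq1,\ \beta\geq1,\ \alpha+\beta\geq3,\ \alpha+3\beta\geq6,\ \alpha+6\beta\geq10\},
\end{equation}
with extreme points $(1,2)$, $(3/2,3/2)$, $(2,4/3)$ and $(4,1)$.
\end{enumerate}
\end{theorem}

The case $K=3$ is due to \cite{Sun_Compound}.

\subsection{Linear Keys}
To measure what nonlinearity gains, we solve the problem for linear keys completely.

\begin{theorem}\label{thm:lin}
{\normalfont[Optimal Tradeoff with Linear Keys]} For compound secure groupcast to any $N=K-1$ of $K\geq3$ receivers, $\Clin$ consists of the pairs with $\alpha\geq1$, $\beta\geq1$ and
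\begin{equation}
\binom{j+1}{2}\alpha+\binom N2(\beta-1)\geq jN\qquad\mbox{for all } j\in[1:N-1]. \label{eq:lin}
\end{equation}
Its extreme points are
\begin{equation}
(\alpha_j,\beta_j)=\Big(\frac Nj,\ 1+\frac{j-1}{N-1}\Big),\qquad j\in[1:N], \label{eq:corner}
\end{equation}
and each is attained by a scheme whose encoder and decoders are linear as well.
\end{theorem}

The proof is in Section \ref{sec:lin}. The scheme stores restrictions of a random alternating $j$-form to hyperplanes. Its cases $j=1$ and $j=N$ give the two end points found in \cite{Sun_Compound}. The converse repeatedly intersects the subgroups that the keys leave undetermined. The existence of these subgroups is the only use it makes of linearity.

Comparing the two regions gives the next theorem, proved in Section \ref{sec:cap}.

\begin{theorem}\label{thm:gap}
{\normalfont[The Cost of Linear Keys]} Let $N=K-1$.
\begin{enumerate}
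\item For every $K\geq3$, the minimum key storage at $\beta=3/2$ is $3/2$ in $\cC$ and $2-1/\lceil K/2\rceil$ in $\Clin$. Moreover, $\Clin=\cC$ if and only if $K\leq4$.
\item For every fixed $\alpha>1$, we have $\beta^*(\alpha)<\beta^*_{\rm lin}(\alpha)$ for all sufficiently large $K$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $K\geq4$, substituting $\beta=3-\alpha$ into (\ref{eq:lin}) with $j=N-2$ gives $\alpha\leq1+1/(K-2)$. With linear keys, the tight part of $\alpha+\beta\geq3$ therefore shrinks to a point as $K$ grows. With arbitrary keys it stays the same.
\end{remark}

\section{Related Work}\label{sec:prior}
Secure groupcast with a fixed key distribution was introduced in \cite{Sun_Shared}, and the compound problem in \cite{Sun_Compound}. The latter is a form of unconditionally secure one-time broadcast encryption \cite{FN,BFS} without collusion. The end point $(N,1)$ is attained by the key predistribution schemes of Blom \cite{Blom} and of Matsumoto and Imai \cite{MI}.

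Intermediate points were constructed by Blundo, Frota Mattos and Stinson \cite{BFS}, and their family was studied further in \cite{PGMM,GMP}. Against non-colluding receivers, its parameters have the form $(N/j,\,N/(N+1-j))$. These agree with (\ref{eq:corner}) for $j=1,2$, and have strictly larger bandwidth for $j\geq3$. For large $K$, that family needs storage close to $3$ at $\beta=3/2$.

The problem is also an instance of conditional disclosure of secrets \cite{GIKM}, with the predicate $k\neq e$ and with the secret known to one party. For long secrets, Applebaum and Arkis \cite{AA} handle every predicate with at most four bits per party per secret bit. Costs independent of $K$ were therefore known, and our concern is their optimal values. Nonlinear and quadratic protocols have been used to reduce communication for short secrets \cite{LVW,BOP}. Our separation concerns rates and holds against linear keys of every block length, as does the separation of Dougherty, Freiling and Zeger \cite{DFZ} for linear network codes. Two ingredients of Theorem \ref{thm:quad} are familiar. Identity (\ref{eq:idea}) is a masked multiplication of the kind used by Beaver \cite{Beaver}. Spaces of bounded-degree monomials that are almost invariant under multiplication come from the asymptotic interference alignment of Cadambe and Jafar \cite{CJ}.

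Theorem \ref{thm:lin} draws on exact-repair regenerating codes. The scheme is modeled on the determinant codes of Elyasi and Mohajer \cite{EM}, in the multilinear language of Duursma, Li and Wang \cite{DLW}. The iterated intersections in the converse are due to Prakash and Krishnan \cite{PK}; see also Duursma \cite{Duursma}. We apply them to conditional entropies in place of ranks, which is what permits nonlinear encoders. For regenerating codes, Tian \cite{Tian} recently proved that the bound obtained by this method holds for nonlinear codes too. Theorem \ref{thm:gap} shows that the corresponding extension is false for compound secure groupcast.

\section{Proofs}
\subsection{Proof of Theorem \ref{thm:con}}\label{sec:con}
For $q\neq e$, (\ref{ind}) and (\ref{corr}) give
\begin{equation}
0\leq H(X_e|W,Z_q)=H(X_e,W|Z_q)-H(W|Z_q)=H(X_e|Z_q)-L_W\leq L_X-L_W. \label{eq:excess}
\end{equation}
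In particular $\beta\geq1$.

Fix $m\in[1:N]$. With one common choice of keys, run the encoder $m$ times. Run $i$ excludes Receiver $i$ and uses a fresh message $W_i$ and fresh encoder randomness. Write $Y_i=(X_i,W_i)$. Each run has the prescribed joint distribution with the keys, and $W_{<i}$ is independent of $(W_i,X_i,Z_i)$. Receiver $K$ is qualified in every run. Hence
\begin{align*}
I(Z_K;Y_i|Y_{<i})&\geq I(Z_K;W_i|X_i,Y_{<i})\overset{(\ref{corr})}{=}H(W_i|X_i,Y_{<i})\\
&\geq H(W_i|X_i,Z_i,W_{<i},X_{<i})\\
&\geq H(W_i|X_i,Z_i,W_{<i})-\sum_{l<i}H(X_l|W_l,Z_i)\\
&\overset{(\ref{sec}),(\ref{eq:excess})}{\geq}L_W-(i-1)(L_X-L_W).
\end{align*}
Summing over $i\in[1:m]$ yields
\[
L_Z\geq I(Z_K;Y_1,\dots,Y_m)\geq mL_W-\binom m2(L_X-L_W).
\]
Dividing by $L_W$ and passing to the closure proves (\ref{eq:con}). \QED

\subsection{Proof of Theorem \ref{thm:quad}: Quadratic Keys}\label{sec:quad}
\subsubsection{A Bilinear Map That Detects Equality}
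Let $r=\lceil\log K\rceil$ and give each Receiver $k$ a distinct label $(k_1,\dots,k_r)\in\{0,1\}^r$. Let $R$ be the polynomial ring over $\F_2$ in the $M=r(n-1)$ indeterminates $z_{l,i}$, where $l\in[1:n-1]$ and $i\in[1:r]$. Let $\cP_d\subset R$ be the space of polynomials of degree less than $d$ in each indeterminate. Its dimension is $d^M$. Define
\[
y_{k,0}=1,\qquad y_{k,l}=\prod_{i=1}^r z_{l,i}^{k_i}\quad(l\in[1:n-1]),\qquad x_k=\prod_{l=1}^{n-1}y_{k,l}.
\]
All of these monomials are squarefree, and $x_1,\dots,x_K$ are distinct.

Let $\pi_l:R\to R$ be the $\F_2$-linear map that keeps a monomial if its exponents in $z_{l,1},\dots,z_{l,r}$ are all even, and deletes it otherwise. List the squarefree monomials of $R$ as $\mu_1,\dots,\mu_\tau$, where $\tau=2^M$. For vectors $f,g\in R^\tau$, define
\[
\langle f,g\rangle_l=\sum_{t=1}^\tau\mu_t\,\pi_l(f_tg_t),\qquad\Phi(f)=\sum_{t=1}^\tau\mu_tf_t^2.
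\]
The map $\langle\cdot,\cdot\rangle_l$ is $\F_2$-bilinear. The factors $\mu_t$ interleave the $\tau$ squares, so that no coefficient positions are wasted.

\begin{lemma}\label{lem:form}
For $f,g\in R^\tau$, $k,e\in[1:K]$, $l\in[1:n-1]$ and $a\in[0:n-1]\setminus\{l\}$,
\begin{align}
\langle f,\ y_{e,a}g\rangle_l&=y_{e,a}\langle f,g\rangle_l, \label{eq:pull}\\
\langle x_kf,\ y_{e,l}f\rangle_l&=\delta_{ke}\,x_ey_{e,l}\,\Phi(f). \label{eq:detect}
\end{align}
Moreover, $\Phi$ is a bijection from $\cP_d^\tau$ onto $\cP_{2d}$.
\end{lemma}

{\it Proof:} For $a\neq l$, the monomial $y_{e,a}$ involves none of $z_{l,1},\dots,z_{l,r}$. Multiplication by it commutes with $\pi_l$, which gives (\ref{eq:pull}).

Squaring in $R$ doubles the exponents of each monomial and creates no cross terms. In every monomial of $x_ky_{e,l}f_t^2$, the exponent of $z_{l,i}$ is therefore congruent to $k_i+e_i$ modulo $2$. So $\pi_l$ keeps all these monomials if $k=e$ and deletes all of them otherwise. This gives (\ref{eq:detect}).

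Finally, every monomial of $\cP_{2d}$ is uniquely of the form $\mu_tw^2$ with $w$ a monomial of $\cP_d$. Its coefficient in $\Phi(f)$ is the coefficient of $w$ in $f_t$. \QED

\subsubsection{The Scheme}
Fix $d\geq1$. In what follows, $l$ ranges over $[1:n-1]$ and $a$ ranges over $[0:n-1]$.

{\it Key assignment.} Draw the following independently and uniformly:
\[
v_0\in\cP_{d+1}^\tau,\qquad v_l\in\cP_d^\tau,\qquad u_a\in\cP_{d+2}^\tau,\qquad c_{l,a}\in\cP_{2d+2}\quad(a\neq l).
\]
The key $Z_k$ consists of
\begin{equation}
A_{k,a}=u_a+x_kv_a\quad\mbox{for all }a,\qquad
C_{k,l,a}=c_{l,a}+\langle x_kv_l,\ v_a\rangle_l\quad\mbox{for all }l\mbox{ and }a\neq l. \label{eq:keys}
\end{equation}
In each indeterminate, $x_kv_a$ has degree at most $d+1$, and $\langle x_kv_l,v_a\rangle_l$ has degree at most $1+1+(d-1)+d=2d+1$. Thus each term in (\ref{eq:keys}) lies in the space on which its mask $u_a$ or $c_{l,a}$ is uniform. Consequently,
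\begin{equation}
\mbox{for each }k,\ Z_k\mbox{ is independent of }v=(v_0,\dots,v_{n-1}). \label{eq:mask}
\end{equation}

{\it Broadcast.} To exclude Receiver $e$, define
\[
U=\sum_ay_{e,a}A_{e,a}\in\cP_{d+3}^\tau,\qquad
G=\sum_ay_{e,a}v_a\in\cP_{d+1}^\tau,\qquad
J_l=\sum_{a\neq l}y_{e,a}c_{l,a}+\langle u_l,G\rangle_l.
\]
For $h\in R$, let $\rho_l(h)\in\cP_{2d}$ be the polynomial whose coefficient at each monomial $w\in\cP_{2d}$ is the coefficient of $h$ at $x_ey_{e,l}w$. The map $\rho_l$ is linear, and $\rho_l(x_ey_{e,l}h)=h$ for $h\in\cP_{2d}$. The message and the pad
\[
\Gamma=\big(G,\ \rho_1(J_1),\dots,\rho_{n-1}(J_{n-1})\big)
\]
both take values in $\cP_{d+1}^\tau\times\cP_{2d}^{\,n-1}$. The signal is $X_e=(U,\ W+\Gamma)$.

{\it Two identities.} For every $k$, including $k=e$,
\begin{equation}
U+\sum_ay_{e,a}A_{k,a}=(x_e+x_k)G. \label{eq:G}
\end{equation}
Also, the polynomial
\[
D_{k,l}=\sum_{a\neq l}y_{e,a}C_{k,l,a}+\langle A_{k,l},G\rangle_l
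\]
is a function of $(Z_k,G)$ and satisfies
\begin{align}
D_{k,l}&\overset{(\ref{eq:pull})}{=}J_l+\Big\langle x_kv_l,\ \sum_{a\neq l}y_{e,a}v_a\Big\rangle_l+\langle x_kv_l,\ G\rangle_l\notag\\
&\ =\ J_l+\langle x_kv_l,\ y_{e,l}v_l\rangle_l\notag\\
&\overset{(\ref{eq:detect})}{=}J_l+\delta_{ke}\,x_ey_{e,l}\,\Phi(v_l). \label{eq:D}
\end{align}

{\it Correctness.} Let $q\neq e$. Since $x_e+x_q\neq0$ and $R$ is an integral domain, Receiver $q$ recovers $G$ from (\ref{eq:G}). It then computes $D_{q,l}$, which equals $J_l$ by (\ref{eq:D}). So it knows $\Gamma$ and recovers $W$. The same calculation shows that the transmitter can form $X_e$ from the message and the keys.

{\it Security.} Condition on any value of $Z_e$. This fixes $U$, and $v$ remains uniform by (\ref{eq:mask}). Since $y_{e,0}=1$, the map $v\mapsto(G,v_1,\dots,v_{n-1})$ is a bijection of the space of $v$. By Lemma \ref{lem:form}, the tuple $(G,\Phi(v_1),\dots,\Phi(v_{n-1}))$ is therefore uniform on the message space. Applying $\rho_l$ to (\ref{eq:D}) with $k=e$ gives
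\[
\rho_l(J_l)=\Phi(v_l)+\rho_l(D_{e,l}).
\]
With $Z_e$ fixed, the last term depends only on $G$. Hence $\Gamma$ is uniform given $Z_e$. As $W$ is independent of $(Z_e,\Gamma)$, it is independent of $(Z_e,U,W+\Gamma)$, which is (\ref{sec}).

{\it Performance.} A key contains $n$ vectors $A_{k,a}$ and $(n-1)^2$ polynomials $C_{k,l,a}$. Using $\dim\cP_{2d}=\tau d^M$, we obtain
\begin{align*}
L_W&=\tau\big[(d+1)^M+(n-1)d^M\big],\\
L_Z&=\tau\big[n(d+2)^M+(n-1)^2(d+1)^M\big],\\
L_X&=L_W+\tau(d+3)^M.
\end{align*}
Let $d\to\infty$ with $K$ and $n$ fixed. Then $L_Z/L_W\to(n+(n-1)^2)/n=n-1+1/n$ and $L_X/L_W\to1+1/n$. \QED

\subsection{Proof of Theorem \ref{thm:lin}: Linear Keys}\label{sec:lin}
The $j$-th inequality in (\ref{eq:lin}) is an equality at $(\alpha_j,\beta_j)$ and at $(\alpha_{j+1},\beta_{j+1})$, and these $N-1$ lines have distinct slopes. Also $\beta_1=1$ and $\alpha_N=1$. The bounds $\alpha\geq1$ and $\beta\geq1$ are part of Theorem \ref{thm:con}. By space sharing, it suffices to attain the points (\ref{eq:corner}) and to prove (\ref{eq:lin}).

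\subsubsection{Achievability}
Fix $j\in[1:N]$ and a finite field $\F$ of characteristic two with at least $K$ elements. By a $t$-form we mean a $t$-linear form that vanishes whenever two arguments coincide; a $0$-form is a scalar. The $t$-forms on a space of dimension $D$ make up a space of dimension $\binom Dt$.

{\it Key assignment.} Let ${\bf 1}\in\F^K$ be the all-one vector, and let ${\bf b}\in\F^K$ have distinct entries ${\bf b}(1),\dots,{\bf b}(K)$. Let $\cS$ be the space of $j$-forms $s$ on $\F^K$ such that
\begin{equation}
s({\bf 1},{\bf b},\cdot,\dots,\cdot)=0, \label{eq:S}
\end{equation}
with no condition imposed when $j=1$. Draw $s$ uniformly from $\cS$. The key $Z_k$ is the restriction of $s$ to the hyperplane $\cH_k=\{{\bf w}:{\bf w}(k)=0\}$. It consists of $\binom Nj$ symbols.

{\it Broadcast.} To exclude Receiver $e$, let ${\bf e}$ be the $e$-th unit vector and put ${\bf h}={\bf b}+{\bf b}(e){\bf 1}$. Then ${\bf h}(e)=0$ and ${\bf h}(q)\neq0$ for $q\neq e$. The vectors ${\bf e},{\bf h},{\bf 1}$ are independent, because ${\bf h}$ and ${\bf 1}$ are independent on the $N\geq2$ coordinates where ${\bf e}$ vanishes. Choose a complement $\cE$ of ${\rm span}({\bf e},{\bf h})$ in $\F^K$, and define
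\[
S=s({\bf e},\cdot,\dots,\cdot),\qquad U=S({\bf h},\cdot,\dots,\cdot),\qquad G=S|_{\cE},
\]
where $U$ is omitted when $j=1$. The message is a uniform $(j-1)$-form on $\cE$, and the signal is $X_e=(U,\ W+G)$.

The message has $\binom{N-1}{j-1}$ symbols. For $j\geq2$, the form $U$ vanishes whenever one of its arguments is ${\bf e}$, ${\bf h}$ or ${\bf 1}$, the last by (\ref{eq:S}). It is thus a $(j-2)$-form on a quotient space of dimension $N-2$, and is described by $\binom{N-2}{j-2}$ symbols. The resulting ratios are those in (\ref{eq:corner}).

{\it Correctness.} For $q\neq e$ we have ${\bf e}\in\cH_q$, so $Z_q$ determines $S|_{\cH_q}$. Since $\F^K=\cH_q\oplus{\rm span}({\bf h})$, this restriction and $U$ determine $S$ by multilinearity. Receiver $q$ therefore knows $G$ and recovers $W$.

{\it Security.} Take any $(j-1)$-form $p$ on $\cE$, and extend it to $\F^K$ through the projection onto $\cE$ along ${\rm span}({\bf e},{\bf h})$. Its exterior product with the $e$-th coordinate is the $j$-form
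\[
s_p({\bf w}_1,\dots,{\bf w}_j)=\sum_{t=1}^j{\bf w}_t(e)\,p({\bf w}_1,\dots,{\bf w}_{t-1},{\bf w}_{t+1},\dots,{\bf w}_j).
\]
By construction,
\[
s_p({\bf h},\cdot,\dots,\cdot)=0,\qquad s_p|_{\cH_e}=0,\qquad s_p({\bf e},\cdot,\dots,\cdot)=p.
\]
For $j\geq2$ the first equality gives $s_p({\bf 1},{\bf b},\dots)=s_p({\bf 1},{\bf h},\dots)=0$, so $s_p\in\cS$ in all cases. The translation $s\mapsto s+s_p$ thus preserves the distribution of $s$. It leaves $(Z_e,U)$ unchanged and adds $p$ to $G$. Since $p$ is arbitrary, $G$ is uniform given $(Z_e,U)$, and (\ref{sec}) follows.

\subsubsection{Converse}
Let $Z_k=\phi_k(s)$ with $s$ uniform on a finite abelian group $\cS$, and let $\cK_k=\ker\phi_k$. After factoring out $\bigcap_k\cK_k$, we may assume that the keys determine $s$. Then $W$ is independent of $s$. For a subgroup $\cA$, write $s+\cA$ for the random coset containing $s$. Thus $Z_k$ and $s+\cK_k$ determine each other. For $i\in[1:N]$, define
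\[
F_i(\cA)=H(X_i,W\,|\,s+\cA).
\]

\begin{lemma}\label{lem:sub}
For all subgroups $\cA,\cA'$ of $\cS$,
\begin{align}
&0\leq F_i(\cA)-F_i(\cA')\leq\log\frac{|\cA|}{|\cA'|}\qquad\mbox{if }\cA'\subseteq\cA, \label{eq:lip}\\
&F_i(\cA+\cA')+F_i(\cA\cap\cA')\leq F_i(\cA)+F_i(\cA'). \label{eq:sub}
\end{align}
\end{lemma}

{\it Proof:} Put $T=(X_i,W)$, $Y=s+\cA$ and $Y'=s+\cA'$. If $\cA'\subseteq\cA$, the difference in (\ref{eq:lip}) is $I(T;Y'|Y)$, which lies between $0$ and $H(Y'|Y)=\log(|\cA|/|\cA'|)$.

In general, $Y_0=s+(\cA+\cA')$ is a function of $Y$ and also of $Y'$, while $(Y,Y')$ is equivalent to $s+(\cA\cap\cA')$. Furthermore,
\[
H(Y|Y')=\log\frac{|\cA'|}{|\cA\cap\cA'|}=\log\frac{|\cA+\cA'|}{|\cA|}=H(Y|Y_0).
\]
It follows that
\begin{align*}
F_i(\cA')-F_i(\cA\cap\cA')&=H(Y|Y')-H(Y|Y',T)\\
&\geq H(Y|Y_0)-H(Y|Y_0,T)=F_i(\cA+\cA')-F_i(\cA),
\end{align*}
which is (\ref{eq:sub}). \QED

\medskip
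For subgroups $\cA\supseteq\cK_K$, put $g_i(\cA)=F_i(\cA)-F_i(\cK_K)\geq0$. The function $g_i$ inherits (\ref{eq:lip}) and (\ref{eq:sub}).

\begin{lemma}\label{lem:entries}
For distinct $i,l\in[1:N]$,
\[
g_i(\cK_i+\cK_K)\geq L_W,\qquad g_i(\cK_l+\cK_K)\leq L_X-L_W.
\]
\end{lemma}

{\it Proof:} The coset $Y=s+(\cK_i+\cK_K)$ is a function of $Z_i$ and also of $Z_K$. Hence
\[
g_i(\cK_i+\cK_K)=I(X_i,W;Z_K|Y)\geq I(W;Z_K|X_i,Y)\overset{(\ref{corr})}{=}H(W|X_i,Y)\overset{(\ref{sec})}{\geq}L_W.
\]
Next, (\ref{eq:sub}) gives $g_i(\cK_l+\cK_K)\leq F_i(\cK_l)-F_i(\cK_l\cap\cK_K)$. Here $F_i(\cK_l)=H(X_i|Z_l)\leq L_X$ by (\ref{corr}), and $F_i(\cK_l\cap\cK_K)\geq H(W|s)=L_W$. \QED

\medskip
We now use the intersection step of \cite{PK}. For a tuple $\cB=(\cB_1,\dots,\cB_N)$ of subgroups containing $\cK_K$, let
\[
\Delta(\cB)=\sum_{i=1}^Ng_i(\cB_i),\qquad\Omega(\cB)=\sum_{1\leq i<l\leq N}g_i(\cB_l).
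\]
Put $\cD_l=\cB_l+\dots+\cB_N$ and $\cD_{N+1}=\cK_K$. Define a new tuple $\cB'$ by $\cB'_l=\cB_l\cap\cD_{l+1}$. Its members again contain $\cK_K$.

\begin{lemma}\label{lem:step}
$\Delta(\cB')\geq\Delta(\cB)-L_Z$ and $\Omega(\cB)-\Omega(\cB')\geq\Delta(\cB')$.
\end{lemma}

{\it Proof:} Since $\cB_l+\cD_{l+1}=\cD_l$, we have $|\cB_l|/|\cB'_l|=|\cD_l|/|\cD_{l+1}|$. By (\ref{eq:lip}),
\[
\Delta(\cB)-\Delta(\cB')\leq\sum_{l=1}^N\log\frac{|\cD_l|}{|\cD_{l+1}|}\leq\log\frac{|\cS|}{|\cK_K|}=H(Z_K)\leq L_Z.
\]
By (\ref{eq:sub}), $g_i(\cB_l)-g_i(\cB'_l)\geq g_i(\cD_l)-g_i(\cD_{l+1})$. Summing over $l>i$, and using $g_i(\cD_{N+1})=0$ and $\cB'_i\subseteq\cD_{i+1}$, we get
\[
\sum_{l>i}\big(g_i(\cB_l)-g_i(\cB'_l)\big)\geq g_i(\cD_{i+1})\geq g_i(\cB'_i).
\]
Summing over $i$ proves the second claim. \QED

\medskip
Start from $\cB^{(0)}_l=\cK_l+\cK_K$ and let $\cB^{(t+1)}=(\cB^{(t)})'$. By Lemma \ref{lem:entries}, $\Delta(\cB^{(0)})\geq NL_W$ and $\Omega(\cB^{(0)})\leq\binom N2(L_X-L_W)$. Since $\Omega(\cB^{(j)})\geq0$, Lemma \ref{lem:step} gives
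\[
\binom N2(L_X-L_W)\geq\Omega(\cB^{(0)})-\Omega(\cB^{(j)})\geq\sum_{t=1}^j\Delta(\cB^{(t)})\geq\sum_{t=1}^j(NL_W-tL_Z).
\]
The right side equals $jNL_W-\binom{j+1}2L_Z$. Dividing by $L_W$ and passing to the closure proves (\ref{eq:lin}). \QED

\subsection{Proofs of Theorems \ref{thm:cap} and \ref{thm:gap}}\label{sec:cap}
{\it Proof of Theorem \ref{thm:cap}:} The points $(1,2)$ and $(3/2,3/2)$ lie in $\cC$ by Theorems \ref{thm:lin} and \ref{thm:quad}, respectively. Space sharing and (\ref{eq:con}) with $m=2$ give $\beta^*(\alpha)=3-\alpha$ on $[1,3/2]$. If $K\geq4$, the case $m=3$ gives $\beta^*(\alpha)\geq2-\alpha/3$, which exceeds $3-\alpha$ when $\alpha>3/2$. This proves the first part.

For the second part, the outer region of Theorem \ref{thm:con} has the following extreme points:
\begin{align*}
K=3:&\quad(1,2),\ (2,1);\\
K=4:&\quad(1,2),\ (3/2,3/2),\ (3,1);\\
K=5:&\quad(1,2),\ (3/2,3/2),\ (2,4/3),\ (4,1).
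\end{align*}
All of them appear in (\ref{eq:corner}), except for $(3/2,3/2)$ when $K=5$. That point is attained in Example \ref{ex:five}. \QED

\medskip
{\it Proof of Theorem \ref{thm:gap}:} The minimum storage at $\beta=3/2$ in $\cC$ is $3/2$, by Theorem \ref{thm:quad} and the bound $\alpha+\beta\geq3$. Now consider $\Clin$. If $K$ is even, the point (\ref{eq:corner}) with $j=K/2$ is $(2-2/K,\,3/2)$. If $K$ is odd, the midpoint of the points with $j=N/2$ and $j=N/2+1$ is $(2-2/(K+1),\,3/2)$. By Theorem \ref{thm:lin}, the minimum storage is $2-1/\lceil K/2\rceil$ in both cases. This exceeds $3/2$ for $K\geq5$. For $K\leq4$, the preceding proof shows that linear keys attain all of $\cC$.

For the second part, fix $\alpha>1$. The points (\ref{eq:corner}) lie on the graph of the convex decreasing function $\alpha\mapsto1+(N/\alpha-1)/(N-1)$. Therefore
\begin{equation}
\beta^*_{\rm lin}(\alpha)\geq1+\frac{N/\alpha-1}{N-1}\ \longrightarrow\ 1+\frac1\alpha\qquad\mbox{as }K\to\infty. \label{eq:limit}
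\end{equation}
On the other hand, $(n-1+1/n,\,1+1/n)\in\cC$ for every $K$ and every $n\geq1$, the case $n=1$ being the point $(1,2)$. The first coordinates of these points increase from $1$ to infinity. Choose $n\geq1$ and $t\in(0,1]$ so that the mixture of points $n$ and $n+1$, with weights $1-t$ and $t$, has storage $\alpha$. Its bandwidth is $1+\gamma$, where
\[
\gamma=\frac{n+1-t}{n(n+1)},\qquad\alpha=n+t-(1-\gamma).
\]
We have $1-\gamma\geq t/2$, with equality if $n=1$ and because $\gamma\leq1/2$ otherwise. Also $\gamma\geq(2-t)/(n(n+1))$. Hence
\[
\alpha\gamma=1+\frac{t(1-t)}{n(n+1)}-\gamma(1-\gamma)\leq1-\frac{t^2}{2n(n+1)}<1.
\]
Thus $\beta^*(\alpha)\leq1+\gamma<1+1/\alpha$, where $\gamma$ does not depend on $K$. Comparison with (\ref{eq:limit}) completes the proof. \QED

\section{Conclusion}
For compound secure groupcast to all but one receiver, we determined the linear-key region for every $K$, the capacity region for $K\leq5$, and the optimal bandwidth on $1\leq\alpha\leq3/2$ for every $K$. On that interval, quadratic keys make the optimal tradeoff independent of the number of receivers, which linear keys cannot do.

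For $K\geq6$, our bounds do not determine the capacity region in the range $3/2<\alpha<N/2$. At $\beta=1+1/n$ with $2\leq n\leq N$, Theorems \ref{thm:con} and \ref{thm:quad} place the minimum storage between $(n+1)/2$ and $n-1+1/n$. These values coincide for $n=2$ and always differ by a factor less than two. A natural next question is whether $(2,4/3)$ is achievable for every $K$. Extending the quadratic construction to several excluded receivers is also open.

\end{document}
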